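# A complexity trichotomy for strongly monotone quasi-equilibrium problems with contractive semialgebraic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a bounded semialgebraic moving constraint $K$ in $\mathbb R^n$ which has more than one fixed point and whose projections depend contractively on the state. We study how many gradient evaluations a randomized method needs to solve a quasi-equilibrium problem over $K$ up to residual $\varepsilon$, when the diagonal gradient of the bifunction is strongly monotone and Lipschitz. We assume neither a common Minty solution nor a smallness relation between $K$ and the bifunction. For all but finitely many values of the conditioning parameter, the optimal order is $\log(1/\varepsilon)$, $\log^2(1/\varepsilon)$ or $\varepsilon^{1-\nu}$, according as an explicit index $\nu$ is $0$, $1$ or at least $2$. The constants depend on $K$ and on the conditioning. In the third case, exact solution of proximal subproblems does not improve the order. If $n\ge3$ and the values of $K$ are smooth convex bodies, the logarithmic order holds for every conditioning exactly when the problem is an equilibrium problem on a fixed convex set.

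## 1. INTRODUCTION

Let $K$ assign a nonempty closed convex set $K(x)\subset\mathbb R^n$ to each $x\in\mathbb R^n$, and let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. The quasi-equilibrium problem $\mathrm{QEP}(f,K)$ asks for a point $x^*$ with
$$x^*\in K(x^*),\qquad f(x^*,y)\ge0\quad\forall y\in K(x^*).\tag{1.1}$$
We write $\mathrm{Fix}(K)=\{x:x\in K(x)\}$. A constant constraint $K\equiv D$ gives the equilibrium problem $\mathrm{EP}(f,D)$.

Mohammadi and Zamani Eskandani [13] study a proximal point method for (1.1) in Banach spaces. They assume that $K$ is quasi $\phi$-nonexpansive, and that some point belongs to every $K(x)$ and satisfies the Minty inequality on their union. Other methods of proximal type, under other structural hypotheses, appear in [2], [8] and [16].

A second approach assumes that $x\mapsto P_{K(x)}z$ is Lipschitz with a constant $\alpha$ independent of $z$. Nesterov and Scrimali [15] obtain linear convergence for quasi-variational inequalities when $\alpha$ is less than the reciprocal of the condition number. Wachsmuth [17] gives sharp conditions of this type for unique solvability with translated sets. General quasi-variational inequalities, on the other hand, are PPAD-complete [9]. They contain the Brouwer problem, whose query complexity in dimension $d\ge2$ has order $\varepsilon^{1-d}$ (see [4], [5] and [7]).

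These results do not tell us which moving constraints can be handled efficiently once the Minty and smallness conditions are dropped. We answer this question for bounded semialgebraic $K$ with $\alpha<1$ and strongly monotone Lipschitz data. We attach numbers $\sigma_1\ge\dots\ge\sigma_n\ge1$ to $K$, measure the conditioning of $f$ by $q\in(0,1)$, and let $\nu$ count the indices with $q\sigma_j>1$. If no $q\sigma_j$ equals $1$ and $\mathrm{Fix}(K)$ is not a single point, the optimal expected number of evaluations has order
$$\log\frac1\varepsilon\quad(\nu=0),\qquad \log^2\frac1\varepsilon\quad(\nu=1),\qquad \varepsilon^{1-\nu}\quad(\nu\ge2).$$
Thus polylogarithmic solvability is decided by the second number $\sigma_2$, and it persists after uniqueness of solutions is lost. Only evaluations are counted. The constants depend on $q$ and $K$, and hence on $n$.

Several ideas are borrowed. Bisection guided by the degree is classical [10], and the counting of undecided cells resembles the use of near-optimality dimension in [14]. Our parametrization is Minty's [12]. The polynomial lower bound rests on a theorem of Chen and Teng [5]. The $\log^2$ lower bound adapts the hidden-path idea used for Tarski fixed points in [6]. Rank-one games [1] are an earlier case in which one nonmonotone direction is handled by binary search.

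Section 2 contains the assumptions and the definition of the numbers $\sigma_j$. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 gives the classification, its consequences and examples.

## 2. PRELIMINARIES

Norms are Euclidean, $P_D$ is the metric projection onto a closed convex set $D$, and $N_D$ is its normal cone. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $f$ or $\varepsilon$. We use standard facts about semialgebraic sets from [3], and the following two results.

**Proposition 1** ([11]). *There is a constant $c_n$ such that every semialgebraic subset of $\mathbb R^n$ is a finite union of semialgebraic sets, in each of which any two points $z,z'$ are joined by a piecewise $C^1$ arc of length at most $c_n\|z-z'\|$.*

**Proposition 2** ([5]). *Fix $d\ge2$. Consider the labelings $L:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $v+L(v)$ always lies in the grid, and no two points at sup-distance one have opposite nonzero labels. Every such labeling has a zero. For large $N$, a randomized algorithm that always finds a zero needs at least $cN^{d-1}$ label queries in expectation on some labeling, where $c>0$ depends only on $d$.*

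For two arguments under comparison, $\Delta$ denotes the difference of the corresponding values.

**Definition 1.** For $0<q<1$, let $\mathcal F_q$ be the set of mappings $F:\mathbb R^n\to\mathbb R^n$ such that, for every pair of points,
$$\|\Delta x-\Delta F\|\le q\|\Delta x+\Delta F\|.\tag{2.1}$$

Squaring shows that (2.1) is equivalent to
$$\|\Delta F-a_q\Delta x\|\le b_q\|\Delta x\|,\qquad a_q=\frac{1+q^2}{1-q^2},\quad b_q=\frac{2q}{1-q^2}.\tag{2.2}$$
Hence $\mathcal F_q$ is convex. Its members are $\mu_q$-strongly monotone and $\mu_q^{-1}$-Lipschitz, where $\mu_q=a_q-b_q=(1-q)/(1+q)$.

Conversely, if $F$ is $m$-strongly monotone and $M$-Lipschitz, then $F/M\in\mathcal F_q$ whenever $q^2\ge(M-m)/(M+m)$. Positive scaling of $f$ does not change (1.1), so these classes cover all strongly monotone Lipschitz data.

The following conditions are assumed throughout.

- **B1:** $f(x,x)=0$, and $f(x,\cdot)$ is convex and differentiable, for every $x$.
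- **B2:** The diagonal gradient $F(x)=\nabla_yf(x,y)|_{y=x}$ belongs to $\mathcal F_q$.
- **B3:** There is $\alpha<1$ with $\|P_{K(x)}z-P_{K(x')}z\|\le\alpha\|x-x'\|$ for all $x,x',z$.
- **B4:** The union of the sets $K(x)$ is bounded.
- **B5:** The graph of $K$ is semialgebraic.

Every $F\in\mathcal F_q$ occurs, with $f(x,y)=\langle F(x),y-x\rangle$. By B1, the solutions of (1.1) are the zeros of the residual
$$r_F(x)=x-P_{K(x)}(x-F(x)).$$
This mapping is Lipschitz with constant $\ell=3+\mu_q^{-1}$.

**Definition 2.** A point $x$ is an *$\varepsilon$-solution* if $\|r_F(x)\|\le\varepsilon$. We consider randomized algorithms that know $K,q,\varepsilon$, evaluate $F$ at adaptively chosen points, and return an $\varepsilon$-solution with probability one for every $F\in\mathcal F_q$. The infimum of their worst-case expected numbers of evaluations is denoted by $\mathcal C_{K,q}(\varepsilon)$.

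By B3, for each $z$ there is a unique point $Gz$ with
$$Gz=P_{K(Gz)}z.$$
The mapping $G$ is $(1-\alpha)^{-1}$-Lipschitz. It maps $\mathbb R^n$ onto $\mathrm{Fix}(K)$ and fixes that set pointwise. Moreover,
$$G^{-1}(x)=x+N_{K(x)}(x),\qquad x\in\mathrm{Fix}(K).\tag{2.3}$$
A point $x$ solves (1.1) if and only if $x=G(x-F(x))$. Since $\|P_{K(x)}z-Gz\|\le\alpha\|x-Gz\|$, we also have
$$(1-\alpha)\|x-G(x-F(x))\|\le\|r_F(x)\|.\tag{2.4}$$
Put $R=2G-I$, so that
$$\|\Delta R\|^2=\|\Delta z\|^2-4\langle\Delta G,\Delta z-\Delta G\rangle.\tag{2.5}$$

By B5, $G$ is semialgebraic. The set $\Omega$ of points near which $G$ is $C^1$ is therefore open, semialgebraic and of full measure. For $z\in\Omega$, let $s_1(z)\ge\dots\ge s_n(z)$ be the singular values of $R'(z)$. Since $R'(z)=-I$ on $\ker G'(z)$,
$$s_j(z)\le1\quad\text{whenever }j>\operatorname{rank}G'(z).\tag{2.6}$$

**Definition 3.** The *expansion numbers* of $K$ are
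$$\sigma_j=\sup\big(\{1\}\cup\{s_j(z):z\in\Omega,\ \operatorname{rank}G'(z)\ge2\}\big),\qquad 1\le j\le n.$$
We also put $\sigma_{n+1}=1$.

By (2.6), the rank restriction affects only $\sigma_1$. For $j\ge2$ we have $s_j\le\sigma_j$ on all of $\Omega$.

**Lemma 1.** *For every $\eta>0$ there are finitely many closed semialgebraic sets $Z_i$ covering $\mathbb R^n$, and points $z_i\in\Omega$, such that*
$$\|Rz-Rz'-R'(z_i)(z-z')\|\le\eta\|z-z'\|\qquad\forall z,z'\in Z_i.\tag{2.7}$$
*Moreover, $\dim G(Z_i)\le1$ whenever $\operatorname{rank}G'(z_i)\le1$.*

*Proof.* The derivative $R'$ is bounded and semialgebraic. Partition $\Omega$ into finitely many semialgebraic sets on which $G'$ has constant rank and $R'$ oscillates by at most $\eta/c_n$. Apply Proposition 1 to each of them, and choose a point $z_i$ in each resulting nonempty piece.

Integration along the arcs gives (2.7) on the piece, and therefore on its closure $Z_i$. These closures cover $\mathbb R^n$. If the rank on a piece is at most one, its image is semialgebraic of dimension at most one. So is the closure of that image, which contains $G(Z_i)$. □

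## 3. BISECTION METHOD AND UPPER BOUNDS

At any stage of a computation, call $\tilde F\in\mathcal F_q$ *consistent* if it agrees with all values of $F$ obtained so far. Call a set *cleared* if it contains no zero of $r_{\tilde F}$ for any consistent $\tilde F$. Boxes are closed, with edges parallel to the axes.

**Proposition 3.** *If the boundary of a box $B$ is cleared, then the values obtained so far determine $\deg(r_F,\operatorname{int}B,0)$.*

*Proof.* The consistent mappings form a convex set. The segment between any two of them gives a homotopy of residuals with no zero on $\partial B$. □

Fix a cube $B_0$ whose interior contains every $K(x)$. Its boundary is cleared from the outset. The degree on $B_0$ is one, by the linear homotopy from $P_{K(x)}(x-F(x))$ to the center of $B_0$.

**Algorithm 1.**

1. **Initialization:** Put $B=B_0$.

2. **Iterative step:** If $\ell\operatorname{diam}B\le\varepsilon$, return the center of $B$. Otherwise choose a point uniformly in the middle third of a longest edge of $B$. Let $H$ be the hyperplane through this point orthogonal to that edge.

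   Test $B$, where *testing* a box $E$ with center $x$ means evaluating $F(x)$ and proceeding as follows.
   - If $\|r_F(x)\|\le\varepsilon$, return $x$ and stop the algorithm.
   - Otherwise, if $\|r_F(x)\|>\ell\operatorname{diam}E$, discard $E$.
   - Otherwise call $E$ *undecided*, halve all its edges, and test those of the $2^n$ resulting boxes that meet $H$.

   The hyperplane $H$ divides $B$ into two boxes. Replace $B$ by one on which the degree of $r_F$ is nonzero, and repeat.

**Proposition 4.** *Algorithm 1 is well defined and returns an $\varepsilon$-solution. The edge lengths of $B$ always have ratios at most $3$, and after $i$ steps $\operatorname{diam}B\le C(2/3)^{i/n}$.*

*Proof.* An undecided box has diameter greater than $\varepsilon/\ell$, so testing terminates. Every discarded box is cleared, by the Lipschitz bound. If no point is returned, the discarded boxes cover $H\cap B$. Proposition 3 and additivity of the degree then allow the next box to be chosen. Each chosen box contains a zero of $r_F$, which justifies the stopping rule.

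If the longest edge has length $a$, its replacement has length in $[a/3,2a/3]$. This preserves the bound on the ratios. After $n$ steps, no edge is longer than $2a/3$. □

The next lemma shows that few boxes are undecided.

**Lemma 2.** *Let $1\le\nu\le n$ and $q\sigma_{\nu+1}<1$. Divide a box whose edge ratios are at most $3$ into $M^n$ congruent boxes of diameter $\delta$, by cutting every edge into $M$ equal parts. Then at most $CM^\nu$ of their centers satisfy $\|r_F(x)\|\le\ell\delta$. The constant depends only on $K$, $q$ and $\nu$.*

*Proof.* Apply Lemma 1 with $\eta$ such that $q(\sigma_{\nu+1}+\eta)<1$. It suffices to count the centers in question for which $z=x-F(x)$ lies in a given $Z_i$. For these centers, (2.4) gives
$$\|x-Gz\|\le C\delta,\qquad \|x+F(x)-Rz\|=2\|x-Gz\|\le C\delta.\tag{3.1}$$
Let $\Pi$ be the orthogonal projection onto the span of the first $\nu$ right singular vectors of $R'(z_i)$. For two such centers, (2.1), (2.7) and (3.1) imply
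$$\|\Delta z\|\le q\|\Delta R\|+C\delta\le C\|\Pi\Delta z\|+q(\sigma_{\nu+1}+\eta)\|\Delta z\|+C\delta.$$
Absorb the middle term on the right. Using (3.1) and the Lipschitz property of $G$, we obtain
$$\|\Delta x\|\le C(\|\Pi\Delta z\|+\delta).\tag{3.2}$$

The points $\Pi z$ lie in a set of diameter at most $CM\delta$ in a space of dimension $\nu$. Cover that set by $CM^\nu$ sets of diameter $\delta$. By (3.2), the centers corresponding to one of these sets are within $C\delta$ of each other. Distinct centers are at least $\delta/(3\sqrt n)$ apart, so each set accounts for boundedly many of them. □

**Theorem 1.** *Suppose that $1\le\nu\le n$ and $q\sigma_{\nu+1}<1$. The expected number of evaluations made by Algorithm 1 is $O(\log^2(1/\varepsilon))$ if $\nu=1$, and $O(\varepsilon^{1-\nu})$ if $\nu\ge2$.*

*Proof.* Condition on the current box $B$, and let $\rho$ be its diameter. By Lemma 2, at most $C2^{j\nu}$ of its dyadic subboxes of generation $j$ meet the conditions for being undecided. This family does not depend on $H$, and it is empty if $2^j\ge\ell\rho/\varepsilon$.

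Each member of the family meets $H$ with probability at most $3\cdot2^{-j}$. Every tested box other than $B$ is a child of an undecided box that meets $H$. The expected cost of the step is therefore at most
$$1+C\sum_{j\ge0,\ 2^j<\ell\rho/\varepsilon}2^{j(\nu-1)}.$$
By Proposition 4, there are $O(\log(1/\varepsilon))$ steps. For $\nu=1$, each costs $O(\log(1/\varepsilon))$. For $\nu\ge2$, a step costs at most $1+C(\rho/\varepsilon)^{\nu-1}$, and the bound on $\rho$ decreases geometrically. Summation proves both assertions. □

Algorithm 1 uses neither $\nu$ nor $G$. When $q\sigma_1<1$, further use of the known constraint removes one logarithm.

**Theorem 2.** *If $q\sigma_1<1$, a deterministic algorithm finds an $\varepsilon$-solution with $O(\log(1/\varepsilon))$ evaluations.*

*Proof.* Apply Lemma 1 with $q(\sigma_1+\eta)<1$. Let $Z^+$ be the union of the $Z_i$ with $\operatorname{rank}G'(z_i)\ge2$. Let $\Gamma$ be the union of the images $G(Z_i)$ of the other pieces. Then $\Gamma$ is semialgebraic and $\dim\Gamma\le1$.

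We first search $Z^+$. Put
$$\psi_F(z)=z-Gz+F(Gz).$$
One value of $\psi_F$ costs one evaluation, and $\psi_F$ has a Lipschitz constant $\ell'$ independent of $F$. Nonexpansiveness of $P_{K(Gz)}$ gives $\|r_F(Gz)\|\le\|\psi_F(z)\|$.

Evaluate $F(0)$. If $x$ is a solution for a consistent $\tilde F$, then $z=x-\tilde F(x)$ satisfies $Gz=x$ and $\psi_{\tilde F}(z)=0$. By B4, this $z$ lies in a cube $B'$ centered at $-F(0)$ whose size depends only on $K$ and $q$.

Starting with $B'$, process dyadic subcubes $E$ that meet $Z^+$ as follows. Evaluate $\psi_F$ at a point $z\in E\cap Z^+$. If $\|\psi_F(z)\|\le\varepsilon$, return $Gz$. Otherwise discard $E$ if $\|\psi_F(z)\|>\ell'\operatorname{diam}E$, and subdivide it if not.

For $x=Gz$ we have $x-F(x)=z-\psi_F(z)$ and $x+F(x)=Rz+\psi_F(z)$. Suppose that two subdivided cubes of diameter $\delta$ have their test points in the same piece $Z_i$ of $Z^+$. By (2.1) and (2.7),
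$$\|\Delta z\|\le q(\sigma_1+\eta)\|\Delta z\|+4\ell'\delta,$$
so $\|\Delta z\|\le C\delta$. Thus boundedly many cubes are subdivided in each generation, and none is subdivided once $\ell'\delta\le\varepsilon$. This search costs $O(\log(1/\varepsilon))$ evaluations. If it returns nothing, then every solution for every consistent $\tilde F$ lies in $\Gamma$.

Now bisect $B_0$ as in Algorithm 1, but clear the cuts differently. All but finitely many hyperplanes orthogonal to a coordinate axis meet $\Gamma$ in a finite set, and the cardinalities of these finite sets are uniformly bounded. Choose such a hyperplane $H$ in the permitted middle third, and evaluate $F$ on $H\cap\Gamma$. Either one of these points is a solution, or $H$ is cleared. Each of the $O(\log(1/\varepsilon))$ steps now has bounded cost. □

## 4. LOWER BOUNDS

All our lower bounds come from one construction. It places a fixed point problem inside (1.1) in such a way that every approximate solution of (1.1) solves it approximately.

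**Lemma 3.** *Let $d,k\ge0$ with $d+k\ge1$. Suppose that $z_0\in\Omega$ satisfies $\operatorname{rank}G'(z_0)\ge d+k$, and that $qs_d(z_0)>1$ if $d\ge1$. Then there are constants $\rho,\gamma,C>0$, a Lipschitz mapping $\pi:\mathbb R^n\to\mathbb R^{d+k}$, and mappings $F_\omega\in\mathcal F_q$, indexed by $\omega\in\mathbb R^{d+k}$ with $\|\omega\|\le\gamma$, with the following properties.*

*i) $\|F_\omega(x)-F_{\omega'}(x)\|\le C\|\omega-\omega'\|$ for all $x$.*

*ii) If $p:\mathbb R^{d+k}\to\mathbb R^{d+k}$ has supremum norm and Lipschitz constant at most $\gamma$, then $F(x)=F_{p(\pi x)}(x)$ belongs to $\mathcal F_q$.*

*iii) Put $Q=[-\rho,\rho]^d$ and $P(t,s)=(P_Qt,0)$ for $(t,s)\in\mathbb R^d\times\mathbb R^k$. Every $\varepsilon$-solution $x$ for this $F$ satisfies*
$$\|\pi x-P(\pi x)-p(\pi x)\|\le C\varepsilon.\tag{4.1}$$

*Proof.* Choose orthonormal systems $v_1,\dots,v_d$ and $u_1,\dots,u_d$ with $R'(z_0)v_i=s_i(z_0)u_i$. The mapping
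$$\tau(w)=(\langle u_i,w-Rz_0\rangle)_{i\le d}$$
is nonexpansive. The derivative $G'(z_0)$ is injective on the span of the $v_i$, because $R'(z_0)$ strictly expands that span and equals $-I$ on $\ker G'(z_0)$. Add vectors $v_{d+1},\dots,v_{d+k}$ so that all the vectors $G'(z_0)v_i$ are independent.

Apply the inverse function theorem at $0$ to
$$(t,s)\mapsto\Big(\tau\Big(R\Big(z_0+\sum_it_iv_i+\sum_js_jv_{d+j}\Big)\Big),\ s\Big).$$
We obtain a $C^1$ local parametrization $Z$ of $z_0+\operatorname{span}\{v_1,\dots,v_{d+k}\}$ such that
$$Z(0)=z_0,\qquad \tau(RZ(t,s))=t,\qquad \partial_{t_i}Z(0)=v_i/s_i(z_0).\tag{4.2}$$
Also, $G\circ Z$ has injective derivative at $0$.

Choose $q'\in(0,q)$ and $\rho>0$ so that the following hold on $W=[-2\rho,2\rho]^{d+k}$: the mapping $Z$ is Lipschitz, it is $q'$-Lipschitz in $t$, and $G\circ Z$ is bi-Lipschitz. Let $\pi$ be a Lipschitz extension to $\mathbb R^n$ of $(G\circ Z|_W)^{-1}$.

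For $\|\omega\|\le\rho$, define
$$S_\omega(w)=Z\big((P_Q\tau(w),0)+\omega\big).$$
This is a $q'$-contraction in $w$, and it is uniformly Lipschitz in $\omega$. Let $z_\omega(x)$ be the unique solution of $z=S_\omega(2x-z)$, and put $F_\omega(x)=x-z_\omega(x)$. Then
$$x-F_\omega(x)=S_\omega(x+F_\omega(x)),$$
so $F_\omega\in\mathcal F_{q'}$. Property (i) is the usual estimate for the dependence of the fixed point of a contraction on a parameter.

Let $\gamma\le\rho$. By (i) and by (2.2) for $q'$, the mapping $F$ in (ii) satisfies
$$\|\Delta F-a_q\Delta x\|\le(b_{q'}+a_q-a_{q'}+C\gamma)\|\Delta x\|=(b_q+\mu_q-\mu_{q'}+C\gamma)\|\Delta x\|.$$
Since $\mu_{q'}>\mu_q$, property (ii) holds when $\gamma$ is small.

Finally, let $x$ be an $\varepsilon$-solution and put $z=x-F(x)$. Then $z=Z(v)$, where
$$v=(P_Q\tau(2x-z),0)+p(\pi x)\in W.$$
By (2.4), $\|x-Gz\|\le C\varepsilon$. Hence $\|\pi x-v\|\le C\varepsilon$ and $\|2x-z-Rz\|\le C\varepsilon$. By (4.2), $\tau(Rz)$ is the $t$-component of $v$. Therefore $\|v-Pv-p(\pi x)\|\le C\varepsilon$, and (4.1) follows. □

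By a *proximal call* we mean the following operation. The algorithm chooses a nonempty closed convex set $D$, a point $w$ and a number $\lambda\ge0$. It receives the point $x\in D$ satisfying
$$f(x,y)+\lambda\langle y-x,x-w\rangle\ge0\qquad\forall y\in D.\tag{4.3}$$
In Euclidean space, the subproblem of the method in [13] is a call of this form.

**Theorem 3.** *If $2\le d\le n$ and $q\sigma_d>1$, then $\mathcal C_{K,q}(\varepsilon)\ge c\varepsilon^{1-d}$ for small $\varepsilon$. The bound remains true if proximal calls are also allowed, each at the cost of one evaluation.*

*Proof.* Choose $z_0\in\Omega$ with $qs_d(z_0)>1$. By (2.6), Lemma 3 applies with $k=0$. Identify the grid of Proposition 2 with the grid of mesh $\theta=2\rho/(N-1)$ in $Q$. Given a labeling $L$, let $\tilde L$ be its multilinear interpolation, and put
$$p(t)=\frac{\gamma\theta}{2d}\,\tilde L(P_Qt).$$
For large $N$, this mapping satisfies the requirements of Lemma 3. Let $F$ be the resulting operator, and let $f(x,y)=\langle F(x),y-x\rangle$.

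No boundary label points out of $Q$, so $\langle p(t),t-P_Qt\rangle\le0$. Consequently
$$\|t-P_Qt-p(t)\|\ge\|p(t)\|.$$
On a grid cell without a zero label, $\tilde L$ has $\ell^1$-norm one, because opposite labels do not occur. If $P_Qt$ lies in such a cell, then $\|p(t)\|\ge\gamma\theta/(2d^{3/2})$.

Choose $N$ of order $1/\varepsilon$ so that this last number exceeds the right side of (4.1). Every $\varepsilon$-solution then identifies a cell with a zero label, and $2^d$ label queries find the zero. One evaluation of $F$ also needs at most $2^d$ labels. Proposition 2 now gives the first assertion.

For a proximal call, let $x$ be its answer, and let $\bar x$ be the answer for the known operator $F_0$. By Lemma 3(i), $\sup\|F-F_0\|\le C\theta$. Adding the two inequalities (4.3) and using strong monotonicity, we get
$$\|x-\bar x\|\le C\theta/\mu_q,$$
whatever $D,w,\lambda$ are. Since $\pi$ is Lipschitz, boundedly many labels determine $F$ on this ball around $\bar x$. They therefore determine $x$, the unique point of $D$ in the ball that satisfies (4.3). Proposition 2 applies again. □

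**Theorem 4.** *The following hold for small $\varepsilon$.*

*i) If $q\sigma_1>1$, then $\mathcal C_{K,q}(\varepsilon)\ge c\log^2(1/\varepsilon)$.*

*ii) If $\mathrm{Fix}(K)$ has more than one point, then $\mathcal C_{K,q}(\varepsilon)\ge c\log(1/\varepsilon)$ for every $q\in(0,1)$.*

*Proof.* i) By Definition 3, Lemma 3 applies with $d=k=1$. We construct a random mapping $p$ whose solutions can be located only by binary search along a hidden curve.

*Construction.* Let $m$ be a large integer. Divide $Q=[-\rho,\rho]$ into $2^m$ equal *blocks*, and divide each block into $2^m$ closed *intervals* of length $h=2\rho4^{-m}$. Call the endpoints of the intervals *nodes*.

At every node choose $m$ uniform signs, all independently. Interpolate them linearly to obtain functions $\xi_1,\dots,\xi_m$, extended constantly on either side of $Q$. Independently, let $t^*$ be the midpoint of a uniformly chosen block. Put
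$$\zeta(t)=P_{[-1,1]}\big((t^*-t)/h\big),\qquad \chi(u)=P_{[0,1]}(2-|u|).$$
For a constant $\beta\in(0,1/8]$, define
$$\delta_j=h\beta^j,\qquad g_j(t)=\sum_{i=1}^j\delta_i\xi_i(t),\qquad \chi_j(t,s)=\chi\Big(\frac{4(s-g_{j-1}(t))}{\delta_{j-1}}\Big),$$
where $g_0=0$ and $\chi_j$ is defined for $1\le j\le m+1$. Set
$$p(t,s)=\Big(\delta_{m+1}\zeta(t)\chi_{m+1}(t,s),\ \sum_{j=1}^m\delta_j\xi_j(t)\chi_j(t,s)\Big).$$

The condition $\chi_{j+1}>0$ means $|s-g_j(t)|<\delta_j/2$. It implies $|s-g_{j-1}(t)|<\delta_{j-1}/4$, and hence $\chi_j=1$ nearby. Thus, almost everywhere, at most one $\chi_j$ has a nonzero gradient. Also $|\xi_j'|\le2/h$, $|\zeta'|\le1/h$ and $|g_j'|\le4\beta$. It follows that the Lipschitz constant of $p$ is at most an absolute constant times $\beta$. Fix $\beta$ so that $p$ satisfies the requirements of Lemma 3 for all large $m$.

Choose $m$ of order $\log(1/\varepsilon)$ so that the right side of (4.1) is at most $\delta_{m+1}/2$. Let $x$ be an $\varepsilon$-solution, and put $(t,s)=\pi x$. The second component of $p$ is $\frac12$-Lipschitz in $s$, and it equals $g_m(t)$ at $s=g_m(t)$. Hence (4.1) gives $|s-g_m(t)|\le\delta_{m+1}$, so $\chi_{m+1}(t,s)=1$. The first component of (4.1) now gives
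$$|t-P_Qt-\delta_{m+1}\zeta(t)|\le\delta_{m+1}/2,$$
which is impossible if $|t-t^*|\ge h$. Thus every $\varepsilon$-solution satisfies
$$\chi_{m+1}(t,s)=1,\qquad |t-t^*|<h.\tag{4.4}$$

*Information revealed by a query.* The value $F(x)$ is determined by $x$ and $p(\pi x)$. We regard its evaluation as a query at $(t,s)=\pi x$, and we append a query at the output of the algorithm. Assign to each query an interval containing $P_Qt$, with a fixed rule for ties.

For $j=1,\dots,m$ in turn, as long as $\chi_j(t,s)>0$, reveal the $j$-th signs at both ends of that interval. Each of these tests uses only signs already revealed. If also $\chi_{m+1}(t,s)>0$, call the query *deep*. In that case reveal whether $t^*$ lies in the block of the query, to its left, or to its right.

This information determines $p(t,s)$. Conditionally on all information revealed, the unrevealed signs remain independent and uniform.

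The *depth* of a node is the number of its revealed signs. The *gain* of a query is the increase in the larger of the depths of its two nodes. Suppose that level $j$ is revealed, and that it is new at both nodes. The nearer node has interpolation weight at least $1/2$, so its two possible signs give values of $g_j(t)$ that differ by at least $\delta_j$. At most one of them permits $\chi_{j+1}(t,s)>0$. The conditional expected gain of a query is therefore at most $1+\frac12+\frac14+\dots=2$.

*Counting.* Stop the algorithm after at most $T=\lfloor m^2/32\rfloor$ queries, and consider the connected components of the union of the assigned intervals. By induction on the queries, the depth of a node is at most the total gain of the queries in its component. A component containing a deep query thus has total gain at least $m$.

Since $T\le2^m$, the intervals of one component belong to at most two blocks. Let $Y$ be the number of blocks that receive a deep query. The expected total gain is at most $2T$, so
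$$\mathbb EY\le4T/m,\qquad \mathbb P(Y>m/2)\le8T/m^2\le1/4.$$

Now fix all signs and the random choices of the algorithm. Until a deep query reaches the block of $t^*$, the run is determined by the left or right answers in the blocks that have received deep queries. Hence at most $2^{i-1}$ positions of $t^*$ can be reached in the $i$-th such block. At most $2^{m/2}$ of the $2^m$ positions can therefore be reached with $Y\le m/2$.

By (4.4), success requires a deep query in the block of $t^*$. The probability of success within $T$ queries is thus at most $\frac14+2^{-m/2}\le\frac12$. The expected number of evaluations is at least $T/2-1$ on average over the instances, and hence for one of them. This proves (i).

ii) The Lipschitz mapping $G$ is not constant, so $G'(z_0)\ne0$ for some $z_0\in\Omega$. Apply Lemma 3 with $d=0$ and $k=1$. Use the second component of the preceding construction, with a single list of constant random signs $\xi_1,\dots,\xi_m$.

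As above, success requires a deep query, and hence total gain $m$. Its probability within $T$ queries is at most $2T/m$. Taking $T=\lfloor m/4\rfloor$ proves (ii). □

## 5. CLASSIFICATION OF MOVING CONSTRAINTS

**Theorem 5.** *Suppose that B1–B5 hold, that $\mathrm{Fix}(K)$ has more than one point, and that $q\sigma_j\ne1$ for every $j$. Put $\nu=\#\{j:q\sigma_j>1\}$. Then, as $\varepsilon\to0$,*
$$\mathcal C_{K,q}(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),&\nu=0,\\ \Theta(\log^2(1/\varepsilon)),&\nu=1,\\ \Theta(\varepsilon^{1-\nu}),&\nu\ge2,\end{cases}$$
*with constants depending on $K$ and $q$. For $\nu\ge1$, Algorithm 1 attains this order. For $\nu\ge2$, the order is unchanged if proximal calls are allowed.*

*Proof.* We have $q\sigma_{\nu+1}<1$, and $q\sigma_\nu>1$ if $\nu\ge1$. The upper bounds follow from Theorems 1 and 2, and the lower bounds from Theorems 3 and 4. □

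At the finitely many values $q=1/\sigma_j$ in $(0,1)$, Theorems 1–4 place the complexity between the two neighboring orders. We do not determine it there.

Uniqueness of solutions already fails when $\nu=1$. Indeed, apply Lemma 3 with $d=1$, $k=0$ and $p=0$. By (4.2), $S_0(RZ(t))=Z(t)$ for $t\in Q$. Hence the whole arc $G(Z(Q))$ consists of solutions for $F_0$.

We next identify the smooth constraints that permit linear convergence for all strongly monotone Lipschitz data. A convex body is *smooth* if its normal cone at every boundary point is a ray.

**Theorem 6.** *Let $n\ge3$, let $K$ satisfy B3–B5, and suppose that every $K(x)$ is a smooth convex body. The following are equivalent.*

*i) $\mathcal C_{K,q}(\varepsilon)=O(\log(1/\varepsilon))$ for every $q\in(0,1)$.*

*ii) There is a closed convex set $D$ such that $\mathrm{QEP}(f,K)$ and $\mathrm{EP}(f,D)$ have the same solutions whenever $f$ satisfies B1 and B2 for some $q$.*

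*Proof.* Assume (i). Theorem 4(i) gives $\sigma_1=1$. By (2.3), the fibers of $G$ have dimension at most one. On the dense open subset of $\Omega$ where the rank of $G'$ is locally constant, this rank is therefore at least $n-1\ge2$. Hence $\|R'\|\le1$ there, and by continuity on all of $\Omega$. Since $R$ is Lipschitz and $\Omega$ has full measure, $R$ is nonexpansive.

Apply (2.5) to $z\in\mathbb R^n$ and $y\in\mathrm{Fix}(K)$. We get
$$\langle z-Gz,\ y-Gz\rangle\le0.$$
Thus $G=P_D$, where $D$ is the closed convex hull of $\mathrm{Fix}(K)$. The equation $x=G(x-F(x))$ then describes the solutions of both problems.

Conversely, assume (ii). Taking $F(x)=x-z$ shows that $Gz=P_Dz$ for every $z$. By (2.5), $R$ is nonexpansive. Hence $\sigma_1=1$, and Theorem 2 gives (i). □

In the plane, (i) holds for every $K$ satisfying B3–B5. To see this, note that (2.3) gives $G'(z)(z-Gz)=0$ on $\Omega$. Thus $G$ is the identity near any point where $G'$ has rank two, and so $\sigma_1=1$.

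The following criterion bounds $\nu$ for all $q$ at once.

**Proposition 5.** *Let $m<n$. If $R$ is nonexpansive on each fiber of a semialgebraic mapping $b:\mathbb R^n\to\mathbb R^m$, then $\sigma_{m+1}=1$.*

*Proof.* On a dense open subset of $\Omega$, the mapping $b$ is $C^1$ with locally constant rank. There its fibers are manifolds of codimension at most $m$, and $R'$ is nonexpansive on their tangent spaces. Hence $s_{m+1}\le1$ on this subset, and by continuity on $\Omega$. □

**Example 1.** Suppose that $K$ satisfies B3–B5 and depends on $x$ only through a semialgebraic aggregate $a(x)\in\mathbb R^m$, where $1\le m<n$. On each fiber of $a\circ G$, the mapping $G$ is the projection onto one fixed convex set. Proposition 5 gives $\sigma_{m+1}=1$. For every $q$, the expected cost of Algorithm 1 is therefore $O(\log^2(1/\varepsilon))$ if $m=1$, and $O(\varepsilon^{1-m})$ otherwise.

**Example 2.** Let $n\ge2$, and let $K(x)$ be the ball with center $u(x)$ and radius $\varrho(x)>0$. Suppose that $u$ and $\varrho$ are bounded and semialgebraic, and that their Lipschitz constants have sum less than one. Then B3–B5 hold, and
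$$z-Gz=b(z)\big(Gz-u(Gz)\big),\qquad b(z)=\frac{\|z-Gz\|}{\varrho(Gz)}.$$
Since $I-u$ is monotone, (2.5) shows that $R$ is nonexpansive on each fiber of $b$. Hence $\sigma_2=1$. The expected cost of Algorithm 1 is thus $O(\log^2(1/\varepsilon))$ for every $q$, although the center may move in all $n$ directions.

**Example 3.** Let $n=2d$ with $d\ge2$, and let $1>\alpha_1>\dots>\alpha_d>0$. Put $A=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$ and $U=[-1,1]^d$. For $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$, define
$$K(x)=U\times\{AP_Ux'\}.$$
Conditions B3–B5 hold with $\alpha=\alpha_1$, and $Gz=(P_Uz',AP_Uz')$. The derivative $R'$ splits into $2\times2$ blocks. The $j$-th block is either $-I$ or
$$\begin{pmatrix}1&0\\2\alpha_j&-1\end{pmatrix},$$
whose singular values are $\sqrt{1+\alpha_j^2}\pm\alpha_j$. Therefore $\sigma_j=\sqrt{1+\alpha_j^2}+\alpha_j$ for $j\le d$, and $\sigma_j=1$ for $j>d$. As $q$ increases, the complexity passes through all the orders
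$$\log(1/\varepsilon),\quad \log^2(1/\varepsilon),\quad \varepsilon^{-1},\quad\dots,\quad\varepsilon^{1-d},$$
however small $\alpha_1$ is.
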